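\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{Short Proofs of the Zonotopic Closed-Loop Representation and
Contractivity Certificate for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two theorems of
Modares, Ghiasi, Kiumarsi, and Modares on learning safe controllers from
data and prior knowledge. The plant is linear and discrete-time, its
disturbance lies in a known zonotope, and its parameters lie in a known
constrained matrix zonotope (CMZ). The first theorem represents the
consistent closed-loop matrices exactly by a CMZ with three blocks of
equality constraints. We observe that the third block is the data equation
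itself. Multiplying it by one matrix shows that the first block is
redundant, and multiplying it by another gives the exact representation.
Neither the Fredholm alternative nor any lemma on set operations is needed.
The second theorem, a linear programming certificate of
$\lambda$-contractivity for a polytopic safe set, then follows from one
chain of inequalities, without duality. Robust invariance follows when the
safe set contains the origin. The original statement leaves this condition
implicit, and a scalar example shows that it cannot be dropped.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{controller} can be learned from measurements either by way
of a set of open-loop models, or directly, by expressing the closed loop in
terms of the data. The direct method studied here uses the gain
parameterization of De Persis and Tesi \cite{DT}. With noisy data, each gain
gives a set of possible closed-loop matrices, and a safe controller must
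work for all of them.

Berberich \emph{et al.} \cite{BRSA} describe this set exactly by imposing a
kernel condition on the unknown disturbance sequence. Alanwar \emph{et al.}
\cite{AKAJ} encode that condition for zonotopic disturbances. For this
purpose they introduce constrained matrix zonotopes (CMZs), which extend the
constrained zonotopes of \cite{Scott} and also accommodate side information
on the model. On the design side, contractivity of a polytope is classically
certified by a nonnegative multiplier matrix \cite[Thm.~4.43]{BM}. Bisoffi,
De Persis, and Tesi turn this certificate into a data-based linear program
\cite{BDT1}, and give necessary and sufficient conditions for robust
invariance from noisy data \cite{BDT2}.

Modares, Ghiasi, Kiumarsi, and Modares \cite{MGKM} bring prior knowledge
into the direct method. Their Theorem~1 is an exact CMZ formula for the
closed-loop matrices consistent with the data and a CMZ prior. Its proof
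constructs one disturbance set by the Fredholm alternative and a second from
the prior. It intersects them using a lemma on CMZ intersections, with two
cases for the dimensions, and maps the result through a lemma on linear
images. Their Theorem~2 derives a linear program for safe control. Its proof
passes through a constrained zonotope of successor states, three auxiliary
optimization problems, and duality. The other derivations known to us, in
the precursor \cite{MKM} and the later work \cite{GKM}, also proceed by
intersection and duality.

This paper proves both theorems from the definitions, with the same CMZ and
the same linear program as in \cite{MGKM}. The simplification is that the
two disturbance sets never have to be constructed. The constraints of the
final CMZ already exhibit a model that solves the data equation, so no
solvability criterion is required. The same equation, multiplied by the gain
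parameter, gives both set inclusions at once. For the second theorem, we use
only the elementary sufficiency argument for nonnegative multipliers, as in
\cite{BM,BDT1}. Contractivity holds for any polytope for which the program
is feasible, and invariance follows if the polytope contains the origin.
Without that condition, the invariance claim is false in general
(Section~\ref{sec:ex}).

The formulas and the program are due to \cite{MGKM}, and working with
generator coefficients is standard \cite{Scott}. Our contribution is the
shorter argument and the redundancy it exposes. The online identification
scheme of \cite{MGKM} is not used in either theorem and is not treated here.

\noindent\textbf{Notations and Definitions.}
Inequalities between vectors or matrices are entrywise. Row $j$ and column
$i$ of $X$ are $X_{j,:}$ and $X_{:,i}$. The columns of $X^{\bot}$ are a basis
of $\ker X$, so $XX^{\bot}=\mathbf 0$. We write
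$\|X\|=\max_j\sum_i|X_{j,i}|$ for the infinity norm, which satisfies
$\|XY\|\le\|X\|\|Y\|$. It is the largest absolute entry of a column vector,
and the sum of the absolute entries of a row. For $G=[G_1\ \cdots\ G_s]$ with
blocks of equal size and $\zeta\in\mathbb R^s$, let
\[
G(\zeta)=\sum_{i=1}^s\zeta_iG_i,\qquad G\circ N=[G_1N\ \cdots\ G_sN].
\]
Thus $(G\circ N)(\zeta)=G(\zeta)N$.

\begin{defn}[Zonotopes and CMZs \cite{AKAJ}]
The CMZ with generators $G$, center $C$, and constraint data $E,F$ is
\[
\langle G,C,E,F\rangle=\{C+G(\zeta):\ \|\zeta\|\le1,\ E(\zeta)=F\}.
\]
Omitting the equality gives the matrix zonotope $\langle G,C\rangle$, which
is called a zonotope when $C$ is a column vector.
\end{defn}

\section{Problem Formulation}

The setting is that of \cite{MGKM}. The plant is
\begin{equation}\label{system}
x(t+1)=A^*x(t)+B^*u(t)+w(t),
\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and unknown parameters
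$\theta^*=[A^*\ \ B^*]$.

\begin{assumption}\label{as:prior}
A CMZ
$\mathcal M_{prior}=\langle G^\theta,C^\theta,A^\theta,B^\theta\rangle$
containing $\theta^*$ is known. It has $s_\theta$ generators, and $B^\theta$
has $m_\theta$ columns.
\end{assumption}

\begin{assumption}\label{as:stab}
Some state feedback stabilizes $(A^*,B^*)$.
\end{assumption}

\begin{assumption}\label{as:dist}
Every $w(t)$ lies in a known zonotope $\mathcal Z_w=\langle G^h,c^h\rangle$
with $s_w$ generators.
\end{assumption}

\begin{assumption}\label{as:safe}
The safe states form a polytope $\mathcal S_s=\{x:Hx\le h\}$, where
$H\in\mathbb R^{q\times n}$.
\end{assumption}

An experiment of length $T$ provides
\begin{align*}
U^0&=[u(0)\ \cdots\ u(T-1)],\\
X^0&=[x(0)\ \cdots\ x(T-1)],\\
X^1&=[x(1)\ \cdots\ x(T)],\qquad
D^0=\begin{bmatrix}X^0\\U^0\end{bmatrix}.
\end{align*}
By \eqref{system}, $X^1=\theta^*D^0+W^0$, where
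$W^0=[w(0)\ \cdots\ w(T-1)]$. The $n\times T$ matrices with all columns in
$\mathcal Z_w$, including $W^0$, form the matrix zonotope
$\mathcal M_{\mathcal Z_w^T}=\langle G^w,C^w\rangle$. Its center is
$C^w=[c^h\ \cdots\ c^h]$. Its $Ts_w$ generators are $G^h_{:,i}e_t^\top$, where
$e_1,\dots,e_T$ is the standard basis of $\mathbb R^T$.

\begin{assumption}\label{as:rank}
$\operatorname{rank}D^0=n+m$.
\end{assumption}

\noindent\textbf{Problem 1: Safe Control From Data.}
Find a gain $K$ for which $\mathcal S_s$ is robustly invariant under
$u(t)=Kx(t)$. That is, every trajectory of \eqref{system} that starts in
$\mathcal S_s$ must stay there for all disturbances in $\mathcal Z_w$.

\section{Closed-Loop Representation From Data and Prior Knowledge}

This section proves the representation theorem. The consistent models and
their closed-loop matrices are
\begin{align}
\Sigma&=\{\theta\in\mathcal M_{prior}:\
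X^1-\theta D^0\in\mathcal M_{\mathcal Z_w^T}\},\label{Sigma}\\
\Sigma^K&=\{A+BK:\ [A\ \ B]\in\Sigma\}.\nonumber
\end{align}
As in \cite{DT}, the gain is described by a matrix
$V^K\in\mathbb R^{T\times n}$ with
\begin{equation}\label{param}
D^0V^K=\begin{bmatrix}I_n\\K\end{bmatrix}.
\end{equation}

Let $A^w=G^w\circ(D^0)^\bot$ and $B^w=(X^1-C^w)(D^0)^\bot$. The constraint
data of \cite{MGKM} are
\begin{equation}\label{ACBC}
\begin{aligned}
A^C&=\begin{bmatrix}
\overline{A^w}&\mathbf 0\\
\mathbf 0&\overline{A^\theta}\\
\overline{G^w}&\overline{G^\theta\circ D^0}
\end{bmatrix},\\
B^C&=\begin{bmatrix}
\overline{B^w}\\
\overline{B^\theta}\\
\overline{X^1-C^\theta D^0-C^w}
\end{bmatrix}.
\end{aligned}
\end{equation}
Here a bar appends zero columns to each block until its width is
$\max(T,m_\theta)$. This covers both cases of \cite[Table~I]{MGKM}, as well
as $m_\theta=T$. With $s_c=Ts_w+s_\theta$, the admissible coefficients are
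\[
\mathcal B=\{\beta\in\mathbb R^{s_c}:\ \|\beta\|\le1,\ A^C(\beta)=B^C\}.
\]

\begin{thm}[{cf.\ \cite[Thm.~1]{MGKM}}]\label{th:rep}
Let Assumptions \ref{as:prior} and \ref{as:dist} hold, and let $K$ and $V^K$
satisfy \eqref{param}. Then $\Sigma^K$ equals the CMZ
\[
\mathcal M_{cl}=\big\langle[-G^w\circ V^K\ \ \mathbf 0_{n\times ns_\theta}],
(X^1-C^w)V^K,A^C,B^C\big\rangle,
\]
which is nonempty and compact. Deleting the first block row of \eqref{ACBC}
does not change $\mathcal B$. If Assumption~\ref{as:rank} also holds, then
\eqref{param} has a solution $V^K$ for every $K$.
\end{thm}

\noindent\textit{Proof:}
Split $\beta=(\zeta,\xi)\in\mathbb R^{Ts_w}\times\mathbb R^{s_\theta}$ and put
\[
W=C^w+G^w(\zeta),\qquad \theta=[A\ \ B]=C^\theta+G^\theta(\xi).
\]
The appended columns contribute only $0=0$. The three block rows of
$A^C(\beta)=B^C$ therefore read
\begin{subequations}
\begin{align}
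(X^1-W)(D^0)^\bot&=\mathbf 0,\label{r1}\\
A^\theta(\xi)&=B^\theta,\label{r2}\\
X^1-W&=\theta D^0.\label{r3}
\end{align}
\end{subequations}

Multiplying \eqref{r3} by $(D^0)^\bot$ gives \eqref{r1}, so \eqref{r1} can be
deleted. The condition $\|\zeta\|\le1$ parameterizes
$W\in\mathcal M_{\mathcal Z_w^T}$, while $\|\xi\|\le1$ and \eqref{r2}
parameterize $\theta\in\mathcal M_{prior}$. The only remaining condition is
\eqref{r3}, that is, $W=X^1-\theta D^0$. By \eqref{Sigma}, $\theta$ thus ranges
over exactly $\Sigma$ as $\beta$ ranges over $\mathcal B$.

Multiplying \eqref{r3} by $V^K$ shows that the point of $\mathcal M_{cl}$ with
coefficients $\beta\in\mathcal B$ is
\[
(X^1-W)V^K=\theta D^0V^K=A+BK.
\]
Hence $\mathcal M_{cl}=\Sigma^K$.

This set contains $A^*+B^*K$, and it is an affine image of the compact set
$\mathcal B$. Finally, Assumption~\ref{as:rank} makes $D^0$ surjective, so
\eqref{param} is solvable for every $K$. \hfill$\blacksquare$

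\begin{rem}
Condition \eqref{r1} is the kernel condition of \cite{BRSA,AKAJ}. It is needed
there because the model has been eliminated from the description. Here the
model is still present through $\xi$. Under Assumption~\ref{as:rank},
deleting \eqref{r1} removes $n(T-n-m)$ scalar equations and the computation of
a kernel basis.
\end{rem}

\section{Robust Safe Control Design}

This section derives the design theorem from Theorem~\ref{th:rep}. For a
given $\lambda\in(0,1)$, call $\mathcal S_s$ \emph{$\lambda$-contractive} for
a closed-loop matrix $A^K$ if $A^Kx+w\in\lambda\mathcal S_s$ for all
$x\in\mathcal S_s$ and $w\in\mathcal Z_w$.

Let $M_x$ bound $\|x\|$ on $\mathcal S_s$, and define $y,l\in\mathbb R^q$ by
\begin{equation}\label{yl}
\begin{aligned}
y_j&=\sum_{i=1}^{s_w}|H_{j,:}G^h_{:,i}|,\\
l_j&=M_x\max_{(\zeta,\xi)\in\mathcal B}\|H_{j,:}G^w(\zeta)\|.
\end{aligned}
\end{equation}
The program of \cite{MGKM} minimizes either $\rho$ for fixed $\lambda$, or
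$\lambda\in(0,1)$, subject to
\begin{subequations}\label{LP}
\begin{align}
&Ph\le\lambda h-Hc^h-\rho\,l-y,\label{LPa}\\
&PH=H(X^1-C^w)V^K,\label{LPb}\\
&\|V^K\|\le\rho,\qquad X^0V^K=I_n,\qquad P\ge0.\label{LPc}
\end{align}
\end{subequations}
The next theorem applies to every feasible point, and hence to both
objectives.

\begin{thm}[{cf.\ \cite[Thm.~2]{MGKM}}]\label{th:safe}
Let Assumptions \ref{as:prior}, \ref{as:dist}, and \ref{as:safe} hold. Suppose
that $P$, $V^K$, $\rho$, and $\lambda\in(0,1)$ satisfy \eqref{LP}, and set
$K=U^0V^K$. Then $\mathcal S_s$ is $\lambda$-contractive for every
$A^K\in\Sigma^K$. If $0\in\mathcal S_s$, then $K$ solves Problem~1.
\end{thm}

\noindent\textit{Proof:}
The pair $K,V^K$ satisfies \eqref{param}. By Theorem~\ref{th:rep},
$A^K=(X^1-C^w-G^w(\zeta))V^K$ for some $(\zeta,\xi)\in\mathcal B$. Let
$Hx\le h$ and $w=c^h+G^h\eta$ with $\|\eta\|\le1$. For each $j$, \eqref{LPb}
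gives
\begin{align*}
H_{j,:}(A^Kx+w)
&=P_{j,:}Hx-H_{j,:}G^w(\zeta)V^Kx\\
&\qquad+H_{j,:}c^h+H_{j,:}G^h\eta\\
&\le P_{j,:}h+\rho\,l_j+H_{j,:}c^h+y_j\\
&\le\lambda h_j.
\end{align*}
The first inequality holds term by term, by $P\ge0$,
$\|V^Kx\|\le\rho M_x$, and \eqref{yl}. The second is \eqref{LPa}. This proves
contractivity.

If $0\in\mathcal S_s$, then $h\ge0$, so $\lambda h\le h$. Since
$A^*+B^*K\in\Sigma^K$, induction on $t$ keeps $x(t)$ in $\mathcal S_s$.
\hfill$\blacksquare$

\begin{rem}
The condition $0\in\mathcal S_s$ is not listed in \cite{MGKM}. It is part of
the notion of contractivity cited there, which is defined for sets with the
origin in their interior \cite[Def.~4.19]{BM}, and it is stated explicitly in
the later paper \cite{MKM26}. Theorem~\ref{th:safe} also allows the origin to
lie on the boundary. It does not use Assumptions \ref{as:stab} and
\ref{as:rank}.
\end{rem}

\begin{rem}
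By \eqref{r3} and the proof of Theorem~\ref{th:rep},
\begin{equation}\label{lSigma}
l_j=M_x\max_{\theta\in\Sigma}\|H_{j,:}(X^1-C^w-\theta D^0)\|.
\end{equation}
The prior thus enters \eqref{LP} only through the set $\Sigma$. Replacing
$\mathcal M_{prior}$ by any CMZ subset that still contains $\theta^*$ cannot
increase $l$, so every feasible point stays feasible. This is the
monotonicity on which the adaptive algorithm of \cite{MGKM} relies.
\end{rem}

\section{Examples}\label{sec:ex}

Two examples show that neither the origin condition nor our reading of the
norm in \eqref{yl} can be abandoned. Both have $n=m=1$, $T=2$,
$H=[1\ \ {-1}]^\top$, $c^h=0$, and $\mathcal M_{prior}=\{\theta^*\}$. Both
satisfy Assumptions \ref{as:prior}--\ref{as:rank}.

\smallskip
\noindent\textbf{Example 1: The origin.}
Let $A^*=\frac12$, $B^*=0$, $\mathcal Z_w=\{0\}$, and $h=[4\ \ {-1}]^\top$, so
that $\mathcal S_s=[1,4]$. Starting from $x(0)=4$ with $U^0=[0\ \ 1]$ gives
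$X^0=[4\ \ 2]$ and $X^1=[2\ \ 1]$. Here $l=y=0$, and
\[
\lambda=\tfrac12,\quad P=\tfrac12I_2,\quad
V^K=[\tfrac16\ \ \tfrac16]^\top,\quad \rho=\tfrac16
\]
satisfy \eqref{LP}. This $\rho$ is minimal, because $1=X^0V^K\le6\rho$. Yet the
safe state $1$ moves to $\frac12\notin\mathcal S_s$ under every input. So
\cite[Thm.~2]{MGKM} fails if it is read as allowing arbitrary polytopes.

\smallskip
\noindent\textbf{Example 2: The norm of a row.}
Let $A^*=0$, $B^*=1$, $G^h=\frac25$, $h=[1\ \ 1]^\top$, and $M_x=1$. Starting
from $x(0)=1$ with $U^0=-W^0=[\frac25\ \ \frac25]$ gives $X^0=[1\ \ 0]$ and
$X^1=[0\ \ 0]$. Then $y_j=\frac25$, and \eqref{lSigma} gives $l_j=\frac45$. If
the row in \eqref{yl} were measured by its largest absolute entry, one would
get $l_j=\frac25$ instead. With that value,
\[
\lambda=\tfrac45,\quad P=\mathbf 0,\quad V^K=[1\ \ 1]^\top,\quad \rho=1
\]
would satisfy \eqref{LP}, again with minimal $\rho$. The resulting gain
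$K=\frac45$ sends $x=1$ to $\frac65\notin[-1,1]$ when $w=\frac25$.

\section{Conclusion}

For a linear plant with zonotopic disturbances and a CMZ prior, the exact
closed-loop representation of \cite{MGKM} follows from multiplying the data
equation by $(D^0)^\bot$ and by $V^K$. The first product removes the kernel
constraint, and the second identifies the closed-loop matrices. A termwise
estimate then shows that every feasible point of the design program makes the
safe polytope contractive, and robustly invariant if it contains the origin.

\end{document}
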